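# The Bit Complexity of Gradient-Free Multi-Agent Nonconvex Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits the agents of a network must exchange to find a $(\delta,\epsilon)$-Goldstein stationary point of an average of $L$-Lipschitz nonconvex functions on $\mathbb R^d$ with initial gap $\Delta\ge L\delta$. We show that in high dimension the answer is $d\Delta\sqrt L/(\delta\epsilon^{3/2})$, up to logarithmic factors. Our main result is the lower bound. It holds for every randomized protocol, with arbitrary messages and any number of rounds, even if the agents can make $\exp(d^{1/20})$ exact subgradient queries. We also give a gradient-free algorithm that attains the bound.

## 1 Introduction

Suppose that $N$ agents, joined by a connected graph, wish to solve
$$\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$
where $f_i$ is Lipschitz, need not be convex or smooth, and is a black box held by agent $i$.

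Hajinezhad and Zavlanos [1] studied this problem with zeroth-order oracles and proposed a primal-dual method for the Gaussian smoothing [2] of $f$. Guarantees for $f$ itself are now stated in terms of $(\delta,\epsilon)$-Goldstein stationarity [3]. Such a point can be found with $O(\delta^{-1}\epsilon^{-3})$ stochastic gradients [4] or $O(d\delta^{-1}\epsilon^{-3})$ function values [6]; see also [5], and the oracle lower bounds in [7, 8]. The decentralized methods of [9–12] exchange $d$-dimensional vectors for order $\delta^{-1}\epsilon^{-3}$ or $\sqrt d\,\delta^{-1}\epsilon^{-2}$ rounds. In high dimension this amounts to $d\delta^{-1}\epsilon^{-3}$ numbers per link.

These results do not say how much communication is necessary. Oracle bounds charge for local work, and round bounds such as [16] restrict how iterates are formed. The study of unrestricted protocols goes back to Tsitsiklis and Luo [13] and has concentrated on convex problems [14, 15]. The difficulty is that one bit may depend on everything an agent knows, so matrix–vector lower bounds such as [17] do not apply.

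In this paper we determine the bit complexity of (1) in high dimension. Theorem 2 shows that
$$\tilde\Omega\Big(\frac{d\,\Delta\sqrt L}{\delta\,\epsilon^{3/2}}\Big)$$
bits must cross every balanced cut of the network. Theorem 1 shows that this many bits per edge, up to logarithmic factors, suffice for a gradient-free method. The lower bound rests on two facts.

* Two parties holding random $D\times D$ unitary matrices $A$ and $B$ need $\Omega(rD/h)$ bits to find $r$ orthonormal vectors that $BA$ moves by at most $h$. The cost per vector does not fall as $r$ grows.
* A Lipschitz function can force the parties to solve $\tilde\Omega(\Delta/(\delta\epsilon))$ linear systems in succession, each with condition number $\tilde\Theta(L/\epsilon)$.

Several ingredients come from earlier work. Hiding a chain in random directions is standard [18], and Xia and Yuan [8] gate such a chain by estimation tasks to bound query complexity. Hypercontractivity on continuous spaces was applied to communication in [19]. Our algorithm uses the random interpolation of [4], unclipped momentum as in [23], and a sum of momenta as in [22]. Hegazy et al. [20] observed that compression noise can serve as smoothing noise, and communication by rejection sampling goes back to [21].

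**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|u\|_R^2=\langle u,Ru\rangle$. The positive part $(\cdot)_+$ acts coordinatewise, and $x_{\ge j}=(x_j,x_{j+1},\dots)$. The letters $c,C$ denote positive absolute constants. Throughout,
$$\kappa:=L/\epsilon\ge2,\qquad \Gamma:=\Delta/(\delta\epsilon).$$

## 2 Problem Definition and Proposed Algorithm

Let $\partial_\delta f(x)$ be the convex hull of the Clarke subdifferentials of $f$ at the points within distance $\delta$ of $x$. The point $x$ is *$(\delta,\epsilon)$-stationary* if $\partial_\delta f(x)$ contains a vector of norm at most $\epsilon$. A protocol *solves* (1) if a designated agent outputs such a point with probability at least $2/3$.

Agent $i$ can draw a sample $\xi$ and evaluate $\mathcal H_i(\cdot,\xi)$ at two points, where $\mathbb E_\xi\mathcal H_i(x,\xi)=f_i(x)$. The agents share a random string, and we count the worst-case number of bits sent. As usual, silence carries no information: across any cut, the shared string and the bits already exchanged determine which side speaks next and when the exchange ends.

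### 2.1 Preliminaries

Let $\psi$ be $L$-Lipschitz and let $\zeta$ be uniform on the unit sphere. The estimator
$$\frac d{2\nu}\big(\psi(y+\nu\zeta)-\psi(y-\nu\zeta)\big)\zeta\tag{2}$$
has second moment at most $CdL^2$. Its mean is the gradient of the average of $\psi$ over the ball of radius $\nu$ about $y$ [24, 5].

Fix a spanning tree. Suppose that agent $i$ holds $z_i\in\mathbb R^d$ with $\|z_i\|\le Z$, and let $z$ be the average of these vectors. The following procedure, with an integer parameter $\lambda$, samples approximately from $\mathcal N(z,I)$ without transmitting $z$.

In a *probe*, the agents draw a shared $\phi\sim\mathcal N(0,I)$. Each truncates $\langle\phi,z_i\rangle$ to $[-\lambda Z,\lambda Z]$ and rounds it to a multiple of $e^{-\lambda}$. The average $Y$ of these numbers is computed along the tree and broadcast.

**SAMPLE$(z_1,\dots,z_N)$.** Make $\lambda$ probes, let $S$ be the mean of their values $Y^2$, and set $n=\lceil4\lambda(1+S)\rceil$. Make further probes, accepting each $\phi$ with probability $\min\{1,e^{Y/\sqrt n-1}\}$ by a shared coin, until $n$ are accepted. Return the sum of the accepted vectors divided by $\sqrt n$.

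### 2.2 The Proposed Algorithm

Agent $i$ stores *shares* $x_i,p_i,q_i$ of an iterate and of two momenta. A symbol without the index $i$ denotes the network average, which no agent knows exactly. Let $G=CL$ with $C$ sufficiently large, and set
$$k=\lceil(360G/\epsilon)^2\rceil,\quad m=\lceil k^{3/4}\rceil,\quad \alpha=\frac{\delta}{400Gk^{3/2}},\quad \nu=\frac\delta4,\quad \mu=\frac{\delta/4}{\sqrt d+\sqrt{2\log(10\kappa)}}.$$
Let $T$ be the least multiple of $m$ that is at least $2\Delta/(\alpha G^2)$.

**Algorithm 1.** All shares start at zero. For $t=0,\dots,T-1$:

1. If $m$ divides $t$, set $t_0=t$. By averaging rounded shares, agree on vectors $\tilde x,\tilde v$ with $\|\tilde x-x^t\|\le\alpha G$ and $\|\tilde v-(p^t-q^t)\|\le G$.
2. Draw a shared uniform $s\in[0,1]$. Set $w_i^t=x_i^t-s\alpha(p_i^t+q_i^t)$ and $\tilde w^t=\tilde x-(t-t_0+s)\alpha\tilde v$.
3. Set $y^t=\tilde w^t+\mu\cdot\mathrm{SAMPLE}\big(\{(w_i^t-\tilde w^t)/\mu\}_i\big)$.
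4. Agent $i$ lets $g_i^t$ be the average of $\lceil d/N\rceil$ estimators (2) at $y^t$, with $\psi=\mathcal H_i(\cdot,\xi)$ and independent private pairs $(\xi,\zeta)$.
5. Agent $i$ updates
$$x_i^{t+1}=x_i^t-\alpha(p_i^t+q_i^t),\quad p_i^{t+1}=(1-\tfrac1k)p_i^t+g_i^t,\quad q_i^{t+1}=(1-\tfrac1m)q_i^t+g_i^t.$$

**Output.** For a shared uniform $t\in\{0,\dots,T-k-1\}$, agree on a point $\hat x$ within $\delta/4$ of $x^t$.

The long momentum $p$ produces stationarity. The short momentum $q$ damps oscillations, so the trajectory can be predicted for $m$ steps.

## 3 The Convergence Analysis

**Assumptions A.**

* A1. Every $\mathcal H_i(\cdot,\xi)$ is $L$-Lipschitz.
* A2. $f(0)-\inf f\le\Delta$, where $\Delta\ge L\delta$.

All proofs are in the appendix. The first lemma shows that the cost of a sample does not depend on $d$.

**Lemma 1.** *Let $Z\ge2$, $\beta\in(0,1/2)$ and $\lambda=\lceil C\log(NZ/\beta)\rceil$. The output of SAMPLE is within total variation distance $\beta$ of $\mathcal N(z,I)$. Each tree edge carries $O(\lambda^2(1+\|z\|^2))$ bits in expectation.*

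The *ideal process* is Algorithm 1 with $y^t$ drawn exactly from $\mathcal N(w^t,\mu^2I)$. The next two lemmas bound its momenta and its prediction error.

**Lemma 2.** *Under Assumptions A, the ideal process satisfies*
$$\sum_{t<T}\mathbb E\Big[\frac{\|p^t\|^2}k+\frac{\|q^t\|^2}m\Big]\le3TG^2.$$

**Lemma 3.** *Under Assumptions A, the ideal process satisfies $\sum_{t<T}\mathbb E\|w^t-\tilde w^t\|^2/\mu^2=O(T+dT/m)$.*

**Theorem 1.** *Under Assumptions A, Algorithm 1, stopped at a suitable bit budget, solves (1) with $O((d+N)\Delta L^2/(\delta\epsilon^3))$ function evaluations. Each edge carries at most*
$$O\Big(\Big(\frac{d\Delta\sqrt L}{\delta\epsilon^{3/2}}+\frac{\Delta L^2}{\delta\epsilon^3}\Big)\log^2(Nd\Gamma)\Big)\ \text{bits}.$$

The first term dominates when $d\ge\kappa^{3/2}$. We now show that it is necessary.

## 4 The Lower Bound

The symbols of Algorithm 1 are not needed in this section, and we reuse them. We call the two sides of a cut Alice and Bob.

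### 4.1 Nearly Fixed Vectors

Let $\Lambda^m(A)$ be the matrix of $m\times m$ minors of $A$. Knowing a few bits about a random unitary matrix says little about its minors of intermediate order.

**Lemma 4.** *Let $A$ be a Haar unitary matrix of order $D\ge C$, and let $\mathcal E$ be an event. For $0\le m\le D$,*
$$\big\|\mathbb E[1_{\mathcal E}\Lambda^m(A)]\big\|_F\le\mathbb P(\mathcal E)^{1-C/D}\,0.81^{\min\{m,D-m\}}.$$

Hence, after a short conversation, expected characteristic polynomials have low approximate degree. This gives the key lemma.

**Lemma 5.** *Let $0<h\le1/500$, $r\ge\log D$ and $D\ge\max\{C,r/h^2\}$. Alice and Bob hold independent Haar unitary matrices $A$ and $B$. Suppose that a randomized protocol aborts with probability at most $1/(16(D+1))$. Suppose that whenever it does not abort, its transcript and shared coins determine $X\in\mathbb C^{D\times r}$ with*
$$X^*X=I,\qquad\|(I-BA)X\|_F\le h\sqrt r.$$
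*Then the protocol uses at least $crD/h$ bits.*

### 4.2 The Hard Function

Assume that
$$\Delta\ge L\delta,\qquad\kappa\ge C_1\log^5\Gamma,\qquad d\ge\Gamma^{101}.\tag{3}$$
We choose a small absolute constant $c_1$, then a large absolute constant $C_1$, and put
$$\eta=\frac{c_1}{\log\Gamma},\quad n=\lfloor\eta\sqrt\kappa\rfloor,\quad K=\lfloor\eta^4\Gamma\rfloor,\quad D=\Big\lfloor\frac{d-1}5\Big\rfloor,$$
$$\tau=D^{-1/8},\quad\beta=\frac\eta{400},\quad\delta_0=\frac\eta{100}.$$
Then $K\ge1$, $\eta n\ge1$ and $K,n^2\le\Gamma\le D^{1/100}$.

**The linear systems.** Identify $\mathbb C^{2D}$ with $\mathbb R^{4D}$. Inner products and traces on this space are real. For unitary $A,B$ and $u=(u',u'')$, define the Hermitian matrix $R$ by
$$\|u\|_R^2=\|u\|^2+n^2\|u''-Au'\|^2+n^2\|u'-Bu''\|^2.$$
Thus $I\preceq R\preceq5n^2I$. Let $\sigma^{-2}=\mathbb E\operatorname{tr}R^{-2}$, the expectation being over a Haar pair. Draw independent vectors $w_j\sim\mathcal N(0,\sigma^2I_{4D})$ and put $v_j=R^{-1}w_j$. Call $(A,B)$ *regular* if $|\sigma^2\operatorname{tr}R^{-2}-1|\le0.01$ and $\sigma^2\operatorname{tr}R^{-1}\le3$.

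**Lemma 6.** *We have $\sigma^2=O(n/D)$, and a Haar pair is regular with probability at least $1-D^{-3}$. For a regular pair and $l\le D^{1/4}$, with probability at least $1-D^{-3}$,*
$$0.9\|z\|\le\Big\|\sum_{j\le l}z_jv_j\Big\|\le\Big\|\sum_{j\le l}z_jv_j\Big\|_R\le2\|z\|\qquad\text{for all }z\in\mathbb C^l.\tag{4}$$

For a public vector $w$, let SOLVE be the deterministic protocol that performs $O(n^2\log D)$ steps of $v\leftarrow v-(Rv-w)/(5n^2)$, rounding each matrix–vector product to $O(\log D)$ bits per coordinate. It uses $O(n^2D\log^2D)$ bits and approximates $R^{-1}w$ within $D^{-2}\|w\|$. Let $\tilde v_j$ be its output on $w_j$. Under (4) we have $\|w_j\|\le5n$, so $\|\tilde v_j-v_j\|\le\eta/20$.

**The clock.** The variables are $(u,a,s)\in\mathbb R^{4D}\times\mathbb R^D\times\mathbb R$, and any remaining coordinates are ignored. Let $e_1,\dots,e_K$ be a uniformly random orthonormal family in $\mathbb R^D$. Define a curve $\gamma(s)\in\mathbb R^K$ by
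$$\gamma_i(s)=\min\{\rho_i,\sqrt{\rho_i}\},\qquad\rho_i=(\min\{s,K\}-i+1)_+.$$
Let $\operatorname{clip}$ be the projection onto $[0,1]$, and let $S(z;\theta)=\operatorname{sign}(z)(|z|-\theta)_+$. With $\theta_0=(\tau\|a\|-2)_+$, put
$$\begin{aligned}
y_i&=S(\langle e_i,a\rangle;\ \theta_0+\tau),\\
\chi_i&=\operatorname{clip}(\|u-\tilde v_i\|/\eta-1)\cdot\operatorname{clip}(2-\|y_{\ge i}\|/\eta),\\
x_i&=S(\langle e_i,a\rangle;\ \theta_0+\tau\chi_i),\\
\omega&=(\gamma(s)-x)_+,\\
t&=\min\{s,2K-s\}-10\big(\|\omega\|-\tfrac1{200}\big)_+.
\end{aligned}$$
The clock $t$ advances when $x$ follows the curve. The threshold conceals $e_i$ until $u$ comes close to $\tilde v_i$.

**The objective.** Let $\ell_j=\langle w_j,u\rangle$ and $\pi_0=1$. For $1\le j\le K$, let $\pi_j=\operatorname{clip}(4(t-j)+3)$. Define
$$\Phi(u,t)=\|u\|_R^2-\sum_{j=1}^K\big[2(\pi_{j-1}-\pi_j)\ell_j+\beta(\pi_{j-1}+\pi_j)\ell_j^2\big]+\frac{10}\beta(K-t).$$
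Near $t=j-1$, this function pulls $u$ toward $v_j$. The terms $\beta\ell_j^2$ make it decrease in $t$ for every $u$, even while the pull switches to $v_{j+1}$. With $\bar u$ the projection of $u$ onto the ball of radius $10$, set
$$F(u,a,s)=\Phi(\bar u,t)+300n^2(\|u\|-10)_++(\|a\|-1/\tau)_+.$$
Bob holds $n^2\|\bar u'-B\bar u''\|^2$. Alice holds the rest of $F$, which depends on $B$ only through the vectors $\tilde v_j$.

Let $F_j$ be obtained from $F$ by replacing $x_i$ and $y_i$ with zero for all $i\ge j$. A point *touches* $i$ if $\|u-\tilde v_i\|\le2\eta$ or $|\langle e_i,a\rangle|\ge\theta_0+\tau$.

**Lemma 7.**

*(a) $F_j$ is determined by $A$, $B$, $w_1,\dots,w_j$ and $(\tilde v_i,e_i)_{i<j}$. Near a point that touches no $i\ge j$ we have $F=F_j$. Near a point that does not touch $j-1$ we have $F_j=F_{j-1}$.*

*If (4) holds for $v_1,\dots,v_K$, then also:*

*(b) Both parts of $F$ are $O(n^2\eta^{-1/2})$-Lipschitz, and $F(0)-\inf F=O(K/\eta)$.*

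*(c) Every $(\delta_0,\delta_0)$-stationary point of $F$ touches $K$.*

A successful protocol must therefore approximate $v_1,\dots,v_K$ in order. If a typical stage were cheap, the parties could replay it with many fresh right-hand sides and contradict Lemma 5. This leads to our main result.

**Theorem 2.** *Suppose that (3) holds, and split the agents into two groups of at least $N/3$ agents each. Consider any protocol that makes at most $\exp(d^{1/20})$ queries and solves every instance satisfying Assumptions A. It must send at least*
$$\frac c{\log^5\Gamma}\cdot\frac{d\,\Delta\sqrt L}{\delta\,\epsilon^{3/2}}$$
*bits between the groups. This remains true if the oracles are noiseless and also return the Clarke subdifferential.*

Under (3), Theorems 1 and 2 show that the bit complexity for two agents is $\tilde\Theta(d\Delta\sqrt L/(\delta\epsilon^{3/2}))$. On a path of $N$ agents, this is also the optimal load on each edge of the middle third.

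## 5 Conclusion

We determined, up to logarithmic factors, how many bits black-box agents must exchange to find a Goldstein stationary point in high dimension. Function values suffice to reach this limit, and neither exact subgradients nor a very large amount of local work can lower it. We did not optimize the exponent $101$ in (3). Our lower bound does not cover low dimensions, the regime $\Delta<L\delta$, or agents that are given complete descriptions of their functions.

## APPENDIX

### A.1 Proof of Lemma 1

A probe costs $O(\lambda)$ bits per edge. It satisfies $|Y-\langle\phi,z\rangle|\le e^{-\lambda}$ except with probability $2Ne^{-\lambda^2/2}\le e^{-\lambda}$. Hence $\mathbb EY^2=O(1+\|z\|^2)$ and $\mathbb En=O(\lambda(1+\|z\|^2))$. Since $\langle\phi,z\rangle\ge0$ with probability at least $1/2$, each proposal is accepted with probability at least $1/8$. This proves the cost bound.

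We always have $n=O(\lambda^3Z^2)$. By the lower tail of the chi-squared distribution, $n\ge\lambda\|z\|^2$ except with probability $e^{-c\lambda}$. Fix such an $n$ and put $\theta=z/\sqrt n$, so that $\|\theta\|^2\le1/\lambda$.

With exact probes, an accepted vector has density proportional to that of $\mathcal N(\theta,I)$ multiplied by $\min\{1,e^{1-\langle\phi,\theta\rangle}\}$. Under $\mathcal N(\theta,I)$ this factor equals one except with probability $e^{-\lambda/4}$. Rounding and truncation change the law by a further $O(e^{-\lambda})$. The sum of $n$ independent $\mathcal N(\theta,I)$ vectors, divided by $\sqrt n$, has law $\mathcal N(z,I)$. The total error is $e^{-c\lambda}+O(ne^{-\lambda/4})\le\beta$. ∎

### A.2 Proof of Lemma 2

Let $\hat f(x)=\mathbb Ef(x+\mu\phi+\nu\zeta)$, where $\phi$ is standard Gaussian and $\zeta$ is uniform in the unit ball. This function is smooth and $|\hat f-f|\le L\delta/2$, so $\hat f(0)-\inf\hat f\le2\Delta$.

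Given the past and $s$, the vector $g^t$ has mean $\nabla\hat f(w^t)$. Given $y^t$, it is an average of at least $d$ independent estimators, so $\mathbb E\|g^t\|^2\le L^2+CL^2\le G^2$. Integrating over $s$ gives
$$\mathbb E[\hat f(x^{t+1})-\hat f(x^t)]=-\alpha\,\mathbb E\langle g^t,p^t+q^t\rangle.$$
Square the recursion for $p$ and sum it. With $\rho=1-1/k\ge1/2$,
$$2\rho\sum_{t<T}\langle g^t,p^t\rangle=\|p^T\|^2+(1-\rho^2)\sum_{t<T}\|p^t\|^2-\sum_{t<T}\|g^t\|^2.$$
Thus $\sum\langle g^t,p^t\rangle\ge\sum\|p^t\|^2/k-\sum\|g^t\|^2$. The same holds for $q$ with $m$ in place of $k$. The sum in the lemma is therefore at most $2\Delta/\alpha+2TG^2\le3TG^2$. ∎

### A.3 Proof of Lemma 3

Put $v^t=p^t-q^t$. Then $v^{t+1}-v^t=q^t/m-p^t/k$ and $p^t+q^t=v^t+2q^t$. For $t$ in a block $\mathcal I=\{t_0,\dots,t_0+m-1\}$, it follows that
$$\|w^t-\tilde w^t\|\le\alpha\Big[(m+1)G+\sum_{r\in\mathcal I}\Big(3\|q^r\|+\frac mk\|p^r\|\Big)\Big].$$
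By Cauchy–Schwarz, Lemma 2 and $m\le k$,
$$\sum_{t<T}\mathbb E\|w^t-\tilde w^t\|^2=O(T\alpha^2G^2m^3)=O(T\delta^2/m).$$
Finally, $\delta^2/\mu^2=O(d+\log\kappa)=O(d+m)$. ∎

### A.4 Proof of Theorem 1

Consider first the ideal process, and let $t$ be the output index. Since $T\ge2k$, Lemma 2 bounds both $\mathbb E\|p^{t+j}\|^2$ and $\mathbb E\|q^{t+j}\|^2$ by $6kG^2$ for $0\le j\le k$. We have $g^r=p^{r+1}-p^r+p^r/k$, and the vectors $g^r-\nabla\hat f(w^r)$ are martingale differences. Therefore
$$\mathbb E\Big\|\frac1k\sum_{r=t}^{t+k-1}\nabla\hat f(w^r)\Big\|\le\frac{(3\sqrt6+1)G}{\sqrt k}\le\frac\epsilon{40},$$
$$\mathbb E\sum_{r=t}^{t+k-1}\|x^{r+1}-x^r\|\le5\alpha Gk^{3/2}=\frac\delta{80}.$$
With probability at least $0.9$, the averaged gradient has norm at most $\epsilon/2$ and all these points $w^r$ lie within $\delta/2$ of $\hat x$.

Since $\mathbb P(\mu\|\phi\|>\delta/4)\le1/(10\kappa)$, each $\nabla\hat f(w^r)$ is within $\epsilon/5$ of $\partial_{\delta/2}f(w^r)$. On the preceding event this set lies in $\partial_\delta f(\hat x)$, so $\hat x$ is $(\delta,\epsilon)$-stationary.

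Because $\|g_i^t\|\le dL$, the inputs of SAMPLE and the ratios of range to precision in Step 1 are polynomial in $dT$. Apply Lemma 1 with $\beta=1/(20T)$ and $\lambda=O(\log(Nd\Gamma))$. The real and ideal processes can then be coupled to agree with probability at least $0.95$.

By Lemmas 1 and 3, the expected cost per edge up to their first disagreement is $O(\lambda^2(T+dT/m))$. This includes Step 1 and the output. Stopping at twenty times this bound loses probability at most $0.05$. Since $T=O(\Gamma\kappa^2)$ and $T/m=O(\Gamma\sqrt\kappa)$, the theorem follows. ∎

### A.5 Proof of Lemma 4

Haar measure on the unitary group satisfies a logarithmic Sobolev inequality with constant $O(1/D)$ [25]. By [26], there is consequently an absolute constant $c_0>0$ such that every bounded continuous function $g$ satisfies
$$\mathbb E\exp\Big(\inf_{A'\text{ unitary}}\big[g(A')+c_0D\|A-A'\|_F^2\big]\Big)\le\exp(\mathbb Eg).\tag{5}$$
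By Schur orthogonality, distinct minors of $A$ are orthogonal, and a minor of order $j$ has mean square $1/\binom Dj$.

Let $m\le D/2$, and let $\varphi(A)=\sum_{|S|=|T|=m}W_{S,T}\det A_{S,T}$ with $\|W\|_F=1$. Laplace expansion gives
$$\varphi(A'+E)=\sum_{|I|=|J|\le m}\varphi_{I,J}(A')\det E_{I,J},$$
where
$$\varphi_{I,J}(A')=\sum_{S\supseteq I,\ T\supseteq J}\pm W_{S,T}\det A'_{S\setminus I,\,T\setminus J}.$$
Put $\Psi=\sum_{I,J}100^{-|I|}|\varphi_{I,J}|^2$, which is at least $100^{-m}$. Since $\binom Dj\ge2^j$ for $j\le D/2$,
$$\mathbb E\Psi=\sum_{k=0}^m100^{-k}\frac{\binom mk^2}{\binom D{m-k}}\le(0.1+2^{-1/2})^{2m}\le0.81^{2m}.$$
By Cauchy–Schwarz and the Cauchy–Binet formula,
$$|\varphi(A'+E)|^2\le\Psi(A')\det(I+100E^*E)\le\Psi(A')\,e^{100\|E\|_F^2}.$$
Apply (5) with $g=q\log\Psi$ and $q=c_0D/100$. By Jensen's inequality, $\mathbb E|\varphi|^{2q}\le(\mathbb E\Psi)^q$. Hölder's inequality then gives
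$$|\mathbb E[1_{\mathcal E}\varphi]|\le\mathbb P(\mathcal E)^{1-1/(2q)}\,0.81^m,$$
and we take the supremum over $W$.

For $m>D/2$, use Jacobi's identity $\det A_{S,T}=\pm\det A\cdot\overline{\det A_{S^c,T^c}}$. It shows that $|\varphi|$ is the modulus of a combination of the same kind of order $D-m$. ∎

### A.6 Proof of Lemma 5

Fix the coins without increasing the abort probability. A protocol with $b$ bits partitions the inputs into at most $2^b$ rectangles $\mathcal R=\mathcal R_A\times\mathcal R_B$. The projector $P=XX^*$ is constant on each rectangle that does not abort. Put $G=BA$ and $\rho=1-h$, and define the polynomial
$$\psi(z)=\mathbb E\Big[1_{\text{no abort}}\det\big(I-\rho G(P+z(I-P))\big)\Big].$$

*The value at $1$ is large.* The matrix $G$ is Haar distributed. For $|\zeta|\le1$, orthogonality of minors gives $\mathbb E\det(I-\zeta G)=1$ and $\mathbb E|\det(I-\zeta G)|^2\le D+1$. By Cauchy–Schwarz, $|\psi(1)|\ge3/4$.

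*The values on $|z|=1-20h$ are small.* The matrix inside the determinant equals $(I-\rho zG)(I-P)+(I-\rho G)P$. Its determinant is therefore
$$\det(I-\rho zG)\cdot\det\big(X^*(I-\rho zG)^{-1}(I-\rho G)X\big).$$
The last matrix has order $r$ and Frobenius norm at most $2h\sqrt r/(20h)$. By the AM–GM inequality, its determinant has modulus at most $10^{-r}$. Hence $|\psi(z)|\le\sqrt{D+1}\cdot10^{-r}$ on this circle.

*The polynomial is close to one of low degree.* Write $\psi=\sum_{m=0}^D\psi_m$, where
$$\psi_m(z)=(-\rho)^m\sum_{\mathcal R}\operatorname{tr}\Big(\mathbb E[1_{\mathcal R_B}\Lambda^m(B)]\ \mathbb E[1_{\mathcal R_A}\Lambda^m(A)]\ \Lambda^m(P+z(I-P))\Big)$$
and the sum is over the rectangles that do not abort. The degree of $\psi_m$ is at most $m$. For $|z|\le1$, the last factor has spectral norm at most one. Concavity gives $\sum_{\mathcal R}\mathbb P(\mathcal R)^{1-C/D}\le2^{Cb/D}$, so Lemma 4 yields
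$$|\psi_m(z)|\le2^{Cb/D}\rho^m(2/3)^{\min\{m,D-m\}}.$$

Suppose that $2^{Cb/D}\le e^{r/(200h)}$, and let $m_0=\lfloor r/(40h)\rfloor$. On the closed unit disc,
$$\sum_{m>m_0}|\psi_m|\le3e^{r/(200h)}\big((2/3)^{m_0+1}+\rho^{D/2}\big)\le6e^{-r/(200h)}\le6\cdot10^{-r}.$$
By the maximum principle, the modulus at $1$ of a polynomial of degree at most $m_0$ is at most $(1-20h)^{-m_0}\le e^r$ times its maximum on $|z|=1-20h$. Applying this to $\sum_{m\le m_0}\psi_m$ gives
$$\frac34\le|\psi(1)|\le(\sqrt{D+1}+12)\Big(\frac e{10}\Big)^r\le\frac{\sqrt{D+1}+12}D.$$
This is false for large $D$. Therefore $b\ge crD/h$. ∎

### A.7 Proof of Lemma 6

We have $R=I+n^2(I-U)^*(I-U)$, where $U(u',u'')=(Bu'',Au')$ is unitary. The law of $U$ is invariant under multiplication by a phase, so its mean eigenvalue distribution is uniform on the circle. Integration gives
$$\mathbb E\operatorname{tr}R^{-1}=\frac{4D}{(1+4n^2)^{1/2}},\qquad\mathbb E\operatorname{tr}R^{-2}=\frac{4D(1+2n^2)}{(1+4n^2)^{3/2}}.$$
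Both are of order $D/n$, and their ratio is below $2$.

A $\Lambda$-Lipschitz function of independent Haar unitaries, in the Frobenius metric, deviates from its mean by $\xi$ with probability at most $2e^{-cD\xi^2/\Lambda^2}$ [25]. Both traces are $O(n^2\sqrt D)$-Lipschitz. Regularity thus fails with probability at most $4e^{-cD^2/n^6}$.

Fix a regular pair. The real and imaginary parts of $v_i^*v_j$ and $v_i^*Rv_j$ are quadratic forms in standard Gaussians. Their matrices have spectral norm $O(n/D)$ and Frobenius norm $O(n/\sqrt D)$. By the Hanson–Wright inequality [27], each is within $D^{-1/3}$ of its mean except with probability $2e^{-cD^{1/3}/n^2}$. A union bound puts the two Gram matrices within $2D^{-1/12}$ of $(\sigma^2\operatorname{tr}R^{-2})I$ and $(\sigma^2\operatorname{tr}R^{-1})I$ in spectral norm. This gives (4). ∎

### A.8 Proof of Lemma 7

We begin with the curve. Let $j-1<s<K$, and write $s-j+1=p+\xi$ with $p$ an integer and $0<\xi<1$. Then
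$$\|\gamma_{\ge j}\|^2=\xi^2+p\xi+\frac{p(p+1)}2,\qquad\langle\gamma_{\ge j},\gamma'_{\ge j}\rangle=\xi+\frac p2.$$
The first quantity lies between $(p+\xi)^2/2$ and $(p+\xi)^2$. Hence, for $s\le K$ and wherever the derivatives exist,
$$\|\gamma_{\ge j}\|\ge\frac{s-j+1}{\sqrt2},\qquad\langle\gamma_{\ge j},\gamma'_{\ge j}\rangle\ge\frac{\|\gamma_{\ge j}\|}2,\qquad\|\gamma'\|^2\le2+\log K\le\frac1\eta.\tag{6}$$

**(a)** If $x_{\ge j}=0$, then $\|\omega\|\ge\|\gamma_{\ge j}\|$, and (6) gives $t\le j-1+1/20$. So $\pi_i=0$ for $i\ge j$, which proves the first claim. Near a point that touches no $i\ge j$, we have $y_{\ge j}=0$, hence $\chi_i=1$ and $x_i=0$ for all $i\ge j$. The same argument within $F_j$ proves the last claim.

**(b)** Since $\ell_j=\langle v_j,Ru\rangle$, (4) implies
$$\sum_j\ell_j^2\le4\|u\|_R^2.\tag{7}$$
At most one ramp $\pi_j$ varies at a time. While $\pi_j$ varies, with the convention $\ell_{K+1}=0$,
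$$\partial_t\Phi=-10/\beta-4\big[(\beta\ell_j^2-2\ell_j)+(\beta\ell_{j+1}^2+2\ell_{j+1})\big].$$
Otherwise $\partial_t\Phi=-10/\beta$. Each parenthesis is at least $-1/\beta$. For $\|u\|\le10$ we obtain
$$-Cn^2\le\partial_t\Phi\le-2/\beta,\qquad\|\nabla_u\Phi\|=O(n^2).\tag{8}$$
Each threshold is $O(\tau/\eta)$-Lipschitz, so $x$ is $2$-Lipschitz. By (6), $t$ is $O(\eta^{-1/2})$-Lipschitz. This proves the Lipschitz bound. Also $F(0)=10K/\beta$. Since $t\le K$, (7) gives $F\ge(1-8\beta)\|\bar u\|_R^2-4\|\bar u\|_R\ge-5$.

**(c)** Take a point that does not touch $K$, and mark values at this point by a superscript $0$. Thus $y_K^0=0$. Let $\mathcal B$ be the ball of radius $2\delta_0$ about it. It suffices to find one unit vector along which the derivative of $F$ is at most $-2\delta_0$ almost everywhere on $\mathcal B$.

A dot denotes the derivative along the chosen direction. We write $o(1)$ for quantities that tend to zero with $c_1$. A quantity is *negligible* if it is $O(K\tau/\eta)$; after multiplication by $O(n^2)$ it is still much smaller than $\delta_0$. The variation of the thresholds contributes negligibly to $\dot x$ and $\dot t$ per unit length of the direction.

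*Case 1: $\|a^0\|\ge3/(2\tau)$.* Take $\dot a=-a^0/\|a^0\|$. The last term of $F$ decreases at rate $1-o(1)$. Since $|\langle e_i,a^0\rangle-x_i|=O(\tau\|a^0\|)$, we have $\dot x=-x/\|a^0\|$ up to a negligible vector. Moreover, $\langle\omega,x\rangle\le\langle\omega,\gamma\rangle\le K\|\omega\|$. So $t$ decreases at most at a negligible rate, and (8) gives $\dot F\le-1/2$.

In the remaining cases $\theta_0=0$, $\omega=\omega^0+o(1)$ and $t=t^0+o(1)$ on $\mathcal B$. Let $p$ be the largest index with $\|y^0_{\ge p}\|\ge3\eta$, or $p=0$ if there is none. On $\mathcal B$ we then have $\chi_i=0$ for $i\le p$, and $\|x_{>p}\|\le4\eta$.

*Case 2: $\|\omega^0\|\ge1/100$.* Take $\dot s=-1$ and $\dot a=\sum_{i\le p}\omega_i^0e_i/\|\omega^0\|$. The vectors $\omega$ and $\gamma'$ are nonnegative, and $\|\omega_{>p}-\gamma_{>p}\|\le4\eta$. For $s<K$, (6) therefore gives $\langle\omega,\gamma'\rangle\ge\|\omega_{>p}\|/2-o(1)$. Hence $\|\omega\|$ decreases at rate at least
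$$\frac{\|\omega_{>p}\|}{2\|\omega\|}+\frac{\|\omega_{\le p}\|^2}{\|\omega\|^2}-o(1)\ge\frac12-o(1),$$
and $\dot t\ge1$. For $s>K$, the first term of $t$ increases at rate one and $\|\omega\|$ does not increase, so again $\dot t\ge1$. By (8), $\dot F\le-2/\beta+1$. This suffices, because the direction has length at most $\sqrt2$.

Now suppose that $\|\omega^0\|<1/100$. Since $x_K^0\le\tau$, we have $s^0<K-1+1/50$ and $|t^0-s^0|\le1/20$. Every $i$ with $s^0\ge i-1+1/50$ has $x_i^0\ge1/100$, and so satisfies $i\le p$. Hence there is at most one index $j>p$ for which $\gamma_j$ does not vanish on $\mathcal B$. If it exists, then $|s^0-(j-1)|\le1/50$.

*Case 3: there is no such $j$, or $\|u^0-\tilde v_j\|\le\eta/2$.* For every $i$, either $\chi_i=0$ on $\mathcal B$ or $\gamma_i=0$ on $\mathcal B$. Thus a coordinate with $\omega_i>0$ is never in the flat part of its threshold.

If $\|\omega^0\|\le1/400$, then $t=s$ on $\mathcal B$, and we take $\dot s=1$. Otherwise take $\dot s=1$ and $\dot a=2\eta^{-1/2}\sum_i\omega_i^0e_i/\|\omega^0\|$. The derivative of $\|\omega\|$ is then at most $\eta^{-1/2}(1-2+o(1))<0$.

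In both situations $\dot t\ge1$, so $\dot F\le-2/\beta+2\eta^{-1/2}$. This suffices, because the direction has length at most $3\eta^{-1/2}$.

*Case 4: $j$ exists and $\|u^0-\tilde v_j\|>\eta/2$.* On $\mathcal B$ we have $\pi_i=1$ for $i<j$ and $\pi_i=0$ for $i\ge j$. Up to a function of $t$, we can write $\Phi(u,t)=\|u-v^*\|_{R'}^2$, where
$$R'=R-\beta\Big(w_jw_j^\top+2\sum_{i<j}w_iw_i^\top\Big),\qquad v^*=R'^{-1}w_j.$$
By (7), $(1-8\beta)R\preceq R'\preceq R$. Hence $\|v^*-v_j\|\le20\beta=\eta/20$ and $\|u^0-v^*\|\ge40\delta_0$.

Let $v^*+z$ minimize this quadratic over the closed ball of radius $2\delta_0$ about $u^0$. Then $\|z\|\ge38\delta_0$. By the optimality condition, $\langle R'(u-v^*),z\rangle\ge\|z\|_{R'}^2$ throughout that ball. Take $\dot u=-z/\|z\|$.

Where $\|u\|<10$, the quadratic decreases at rate at least $\|z\|\ge38\delta_0$. Where $\|u\|>10$, the bound $\|v^*\|\le3$ gives $\langle z,u\rangle\ge\|z\|\|u\|/2$. There the second term of $F$ decreases at rate at least $150n^2$, while the quadratic in $\bar u$ is $130n^2$-Lipschitz. The change in $t$ is negligible. So $\dot F\le-2\delta_0$ almost everywhere on $\mathcal B$. ∎

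### A.9 Proof of Theorem 2

Let Alice be the group that contains the output agent. Replace $F$ by $(\epsilon\delta/\delta_0^2)F(\delta_0\,\cdot/\delta)$, which turns $(\delta_0,\delta_0)$-stationarity into $(\delta,\epsilon)$-stationarity. Give each agent its group's part, multiplied by $N$ and divided by the size of the group.

Under (4), Lemma 7(b) shows that the local Lipschitz constants are $O(\epsilon n^2\eta^{-3/2})\le L$ and that the gap is $O(\epsilon\delta K\eta^{-3})\le\Delta$. So this is a valid instance. We work in the unscaled variables.

Suppose that the protocol sends at most $b$ bits across the cut and makes at most $Q=\exp(d^{1/20})$ queries. We stop any simulated run that exceeds these limits, and count the output as Alice's last query. It suffices to prove $b\ge cKnD$, so we may assume $b\le KnD$.

**Step 1: the stages occur in order.** Fix a regular pair $(A,B)$. By Lemma 7(a), the run on $F_j$ is independent of $w_i$ for $i>j$. Given $e_1,\dots,e_{j-1}$, it is also independent of $e_i$ for $i\ge j$. Consider one query of this run.

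* We have $\theta_0+\tau\ge\tau^2\|a\|/3$. So for $i\ge j$, the event $|\langle e_i,a\rangle|\ge\theta_0+\tau$ has probability at most $2e^{-c\sqrt D}$.
* For $i>j$, the event $\|u-\tilde v_i\|\le2\eta$ together with (4) forces $\langle v_i,u/\|u\|\rangle\ge0.7$. This Gaussian variable has variance at most $\sigma^2$, so the probability is at most $e^{-cD/n}$.

With probability at least $0.99$, therefore, (4) holds and none of these events occurs in any of the $K$ runs.

Suppose also that the run on $F$ succeeds. By Lemma 7(c), Alice has a first query that touches an index at least $j$. Call it the *$j$th hit*. Until this query is answered, the run coincides with the run on $F_j$. The query thus satisfies $\|u-\tilde v_j\|\le2\eta$ and touches no larger index.

The hits consequently occur in strictly increasing order. Take the start of the run as the zeroth hit. For at least half of the indices $j$, at most $2b/K$ bits are sent between hits $j-1$ and $j$. For a uniformly random $j$, all of this happens with probability at least $1/4$.

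**Step 2: replaying a stage.** We now build a protocol whose only inputs are $A$ and $B$. Repeat the following independently $J=\lceil100\log D\rceil$ times.

Draw publicly a uniform $j\in\{1,\dots,K\}$, the coins of the original protocol, and $(w_i,e_i)_{i<j}$. Compute $(\tilde v_i)_{i<j}$ by SOLVE. Simulate the run on $F_{j-1}$, and pause just before answering Alice's first query that touches $j-1$. Alice can announce the pause using one flag bit before each simulated bit. If $j=1$, pause at the start. If no pause occurs, count all trials of this repetition as failures.

By Lemma 7(a), the paused state is a state of the run on $F_j$ for every value of $w_j$. From this state perform $M=\lceil D^{1/5}\rceil$ *trials*. In each, draw a fresh public $w_j$ and continue the run on $F_j$ for as long as it uses at most $2b/K$ further bits. Alice can answer her own queries, since $F_j$ does not involve $\tilde v_j$. She records them.

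A trial *succeeds* if some recorded $u$ is within $3\eta$ of its target $v=R^{-1}w_j$. By Step 1, each trial succeeds with probability at least $1/4$. Apply Hoeffding's inequality to the $J$ independent success fractions. Except with probability $D^{-3}$, at least $2r$ trials succeed, where $r=\lfloor JM/16\rfloor$. By Lemma 6, the $JM$ targets also satisfy (4), except with probability $D^{-3}$.

**Step 3: recognizing the successes.** Draw $\lceil C\log(QD)\rceil$ fresh public standard Gaussian vectors $\phi$, and apply SOLVE to each. Since $\langle\phi,v\rangle=\langle R^{-1}\phi,w_j\rangle$, Alice can now approximate $\langle\phi,u-v\rangle$ for every recorded query. Except with probability $D^{-3}$, these approximations are all accurate to $\eta$, and the root mean square of the exact values over $\phi$ is within a factor $2$ of $\|u-v\|$ for every recorded query.

Alice selects queries from $2r$ different trials, each with estimated distance at most $7\eta$. She aborts if she cannot. Their true distances are at most $16\eta$.

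**Step 4: reducing the residuals.** Put $G=BA$ and $l=\lceil\eta n\rceil$. Let $u'$ and $v'$ be the first blocks of a selected query and of its target. Since $\|v\|_R\le2$, we have $\|(I-G)v'\|\le3/n$.

The parties compute $l^{-1}\sum_{i<l}G^iu'$ within $1/n$, rounding each transmitted vector to accuracy $n^{-2}$. They abort if $\|u'\|>3$. This costs $O(lD\log n)$ bits. The resulting public vector $\hat u$ satisfies
$$\|\hat u-v'\|\le20\eta,\qquad\|(I-G)\hat u\|\le\frac3n+\frac{32\eta}l+\frac2n\le\frac{37}n.$$

Collect the vectors $\hat u$ and $v'$ in $D\times2r$ matrices $Y$ and $V$. By (4), a unit combination of the targets has norm at least $0.9$, and the norms of its two blocks differ by at most $2/n$. So all singular values of $V$ are at least $1/2$.

The $(r+1)$st singular value of $Y-V$ is at most $20\sqrt2\,\eta\le1/4$. By Weyl's inequality, the $r$th singular value of $Y$ is at least $1/4$. The matrix $X$ of its $r$ leading left singular vectors therefore satisfies
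$$\|(I-G)X\|_F\le4\cdot37\sqrt{2r}/n\le210\sqrt r/n.$$
Finally, Alice sends $AX$ with Frobenius error at most $\sqrt r/n$. Bob aborts if the residual he computes exceeds $211\sqrt r/n$. Whenever the protocol does not abort, $X$ satisfies the requirement of Lemma 5 with $h=212/n$.

**Step 5: counting bits.** For a Haar pair, the abort probability is $O(D^{-3})$. Also $h\le1/500$ and $\log D\le r\le h^2D$, so Lemma 5 applies.

The calls to SOLVE and the runs before the pauses cost
$$O\big((JK+\log(QD))\,n^2D\log^2D+Jb\big)\le rD$$
bits, because $r\ge D^{1/5}$. The trials cost $O(rb/K)$ bits. Step 4 costs $O(r\eta nD\log n)=O(c_1rnD)$ bits. Lemma 5 gives
$$c\,rnD\le C\,r\,\big(b/K+D+c_1nD\big),$$
where $c$ and $C$ do not depend on $c_1$. For $c_1$ small and $C_1$ large, this yields $b\ge c'KnD$. Since $KnD=\Omega(d\Gamma\sqrt\kappa/\log^5\Gamma)$, the theorem is proved. ∎
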